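\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\esup}{\operatornamewithlimits{ess.sup}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Max-plus Control and the Regularity of Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In max-plus stochastic control, minimizing over all Elliott-Kalton strategies gives the lower value of a differential game. A subclass whose controls are right-continuous with left limits gives the upper value. This paper asks how the value depends on the set of times at which a control may lack a one-sided limit. The horizon is finite, the control set is compact, and the data satisfy the usual boundedness and smoothness conditions. For any restriction on this set which passes to subsets and to nondecreasing Lipschitz images, we obtain the lower value if all well-ordered compact sets are permitted, and the upper value otherwise. In particular, by the axiom of choice, countably many exceptional times suffice for the lower value. Borel measurable strategies behave differently. For them, sets of packing dimension less than one give the upper value, while sets of Hausdorff measure zero, for any prescribed gauge, give the lower value. The same results hold for differential games with compact control sets and bounded Lipschitz data.
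\end{abstract}

\section{Introduction}

Max-plus stochastic control describes risk-sensitive control problems in the limit of total risk aversion. Brownian noise is replaced by a deterministic disturbance, and expectation by a maximization over disturbances. The limit problem is therefore a zero-sum differential game. See \cite{F04}, \cite{FKS}, \cite{FS06}. If the control acts on the noise intensity, the Isaacs condition may fail, and the value then depends on which strategies the controller may use.

Two results of Fleming, Kaise and Sheu \cite{FKS} are our starting point. The state satisfies
\begin{equation}
\frac{dx}{ds}(s)=f(x(s),u(s))+\sigma(x(s),u(s))v(s),\quad t\le s\le T,\qquad x(t)=x.
\label{system}
\end{equation}
A strategy $\alpha$ assigns a control $u=\alpha[v]$ to each disturbance $v$, without anticipating it. Its cost is the max-plus expectation of a max-plus additive running cost,
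\begin{equation}
J(t,x;\alpha)=\sup_{v\in L^2[t,T]}\left\{\esup_{t\le s\le T}l(x(s),\alpha[v](s))-\frac12\int_t^T|v(s)|^2ds\right\}.
\label{cost}
\end{equation}
The control set is compact, and $f$, $\sigma$, $l$ satisfy the boundedness and smoothness conditions (A1)--(A3) of Section 2.

\medskip
\noindent{\bf Case 1.} If all Elliott-Kalton strategies \cite{EK72} are admitted, the infimum of $J$ is a function $V_{EK}$ which solves the lower Isaacs equation.

\medskip
\noindent{\bf Case 2.} Suppose that every control $\alpha[v]$ must be right-continuous with left limits, and that nonanticipation must hold at every time rather than almost every time. Then the infimum is a function $V$ which solves the upper Isaacs equation. It is $V$ which arises as the risk-sensitive limit.

\medskip
Other ways of reaching the upper value restrict the controller's use of information. One can impose a delay, as in \cite{CQ08}, or require strict progressivity, as in \cite[Section 11.9]{FS06} and \cite{KS05}. The regularity condition in Case 2 is of a different kind, since it concerns each control path separately. In this paper we ask how irregular the paths must be before the controller can do better than $V$. We measure irregularity by the \emph{singular set} $S(u)$ of times at which $u$ lacks an essential left limit or an essential right limit. Ordinary jumps do not count. The question has content whenever $V_{EK}<V$, as in Example \ref{example}.

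Section 2 formulates the problem and reduces it to two statements about functions of time. The reduction uses the extremal aiming method of Krasovskii and Subbotin \cite{KS88}, in the proximal form of \cite{CLS97}.

In Section 3 we consider an arbitrary strategy whose cost is below the upper value. Theorem \ref{universal} shows that every well-ordered compact set of small diameter can be embedded, without decreasing distances, in one of its singular sets. Theorem \ref{twosided} shows that one of its controls loses both one-sided limits at the same time, and that no modulus of continuity in $L^1$ is shared by all its controls. The proofs build the disturbance step by step, as does the proof of \cite[Lemma 4.8]{FKS}. Here the steps continue transfinitely, and the controller is allowed to react instantly.

Section 4 contains a dichotomy, Theorem \ref{dichotomy}. Let the singular sets be confined to a family which is closed under subsets and nondecreasing Lipschitz images. Then the value is $V_{EK}$ if the family contains all well-ordered compact sets, and is $V$ otherwise. The strategies used for the first alternative rely on the axiom of choice. The idea comes from Hardin and Taylor \cite{HT08}, who predict an arbitrary function correctly outside a well-ordered set of times. Well-ordered sets of action times also occur in Stinchcombe's theory of continuous-time games \cite{St92}. Other paradoxical features of nonanticipating strategies are discussed in \cite{BLW12}.

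In Section 5 the strategies are required to be Borel measurable, and the answer changes. Singular sets which are countable, or of packing dimension less than one, now give $V$ (Theorem \ref{packing}). Nevertheless, an explicit rule for adapting the sampling rate approaches $V_{EK}$ with singular sets of Hausdorff dimension zero (Theorem \ref{hausdorff}). Both theorems are proved for general gauges. The first uses the boundedness theorem of descriptive set theory. It is related to the difference in descriptive complexity between the two dimensions found by Mattila and Mauldin \cite{MM97}.

Section 6 gives an example and extends the results to differential games with compact control sets and bounded Lipschitz data.

\section{Max-plus control with irregular strategies}

\subsection{Preliminaries on the two value functions}

In \eqref{system} we have $x(s)\in\R^n$, $u(s)\in U$ and $v(s)\in\R^d$. The assumptions are those of \cite{FKS}:
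\begin{enumerate}
\item[(A1)] The control set $U\subset\R^m$ is compact.
\item[(A2)] $f,\sigma\in C^1(\R^n\times U)$, and $f$, $\sigma$, $f_x$, $\sigma_x$ are bounded.
\item[(A3)] $l\in C^1(\R^n\times U)$, and $l$, $l_x$, $l_u$ are bounded.
\end{enumerate}
By a \emph{strategy} we always mean an Elliott-Kalton strategy. This is a map $\alpha:L^2[t,T]\to L^\infty([t,T];U)$ such that, for each $s$, the equality $v=\tilde v$ a.e.\ on $[t,s]$ implies $\alpha[v]=\alpha[\tilde v]$ a.e.\ on $[t,s]$. No measurability of $\alpha$ is assumed.

Let $V_{EK}(t,x)$ be the infimum of \eqref{cost} over all strategies. Let $V(t,x)$ be the infimum over those which satisfy
\begin{enumerate}
\item[(S1)] each $\alpha[v]$ is right-continuous and has left limits;
\item[(S2)] for every $s$, the value $\alpha[v](s)$ is determined by $v|_{[t,s]}$.
\end{enumerate}
At $t=T$ both functions are defined to be $\min_u l(x,u)$. Put
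\begin{gather*}
A(y,r)=\{u\in U\,;\,l(y,u)\le r\},\\
H^u(y,p)=f(y,u)\cdot p+\tfrac12|\sigma(y,u)^Tp|^2 .
\end{gather*}
Taking $v=0$ in \eqref{cost} gives
\begin{equation}
\min_{u\in U}l(y,u)\le V_{EK}(t,y)\le V(t,y).
\label{floor}
\end{equation}

We use the following facts from \cite{FKS}. For $V$ see Propositions 3.4 and 4.6 and Theorem 4.9 there. For $V_{EK}$ see Section 4.3 and Appendix B.

\begin{thm}[\cite{FKS}]\label{known}
$V$ and $V_{EK}$ are bounded and Lipschitz continuous on $[0,T]\times\R^n$. Let $\varphi$ be a $C^1$-function, and let $(q,p)=(\partial_t\varphi,\nabla\varphi)$ at a point $(t,y)$ with $0<t<T$.
\begin{enumerate}
\item If $V-\varphi$ has a maximum at $(t,y)$, then $q+H^u(y,p)\ge0$ for every $u$ with $l(y,u)<V(t,y)$.
\item If $V-\varphi$ has a minimum at $(t,y)$, then $q+H^u(y,p)\le0$ for some $u\in A(y,V(t,y))$.
\item If $V_{EK}-\varphi$ has a minimum at $(t,y)$, then for each $w\in\R^d$ there is $u\in A(y,V_{EK}(t,y))$ with
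\[
q+(f(y,u)+\sigma(y,u)w)\cdot p-\tfrac12|w|^2\le0 .
\]
\end{enumerate}
\end{thm}

\subsection{Problem formulation}

From now on the initial time is $0$ and the initial state $x$ is fixed. We write
\[
J(\alpha)=J(0,x;\alpha),\qquad V^-=V_{EK}(0,x),\qquad V^+=V(0,x).
\]
For a control $u$ and an open interval $I$, let $\osc(u,I)$ be the diameter of the essential range of $u$ on $I\cap[0,T]$. The diameter of the empty set is $0$. Define
\[
\omega^+(u,s)=\lim_{r\downarrow0}\osc(u,(s,s+r)),\qquad
\omega^-(u,s)=\lim_{r\downarrow0}\osc(u,(s-r,s)),
\]
and
\[
S_\eta(u)=\{s\in[0,T]\,;\,\max(\omega^+(u,s),\omega^-(u,s))\ge\eta\},\qquad S(u)=\bigcup_{\eta>0}S_\eta(u).
\]
Condition (S1) implies $S(\alpha[v])=\emptyset$. The oscillation of $u$ is at least $\eta$ on every open interval which meets $S_\eta(u)$. Hence
\begin{equation}
s_j\in S_\eta(u),\quad s_j<s,\quad s_j\to s\quad\Longrightarrow\quad\omega^-(u,s)\ge\eta .
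\label{leftlimit}
\end{equation}
The same holds on the right, so $S_\eta(u)$ is compact.

A strategy is called \emph{Borel} if it is a Borel map from $L^2[0,T]$ into $L^1([0,T];\R^m)$. For a family $\I$ of subsets of $\R$, we study
\[
V[\I]=\inf\{J(\alpha)\,;\,S(\alpha[v])\in\I\text{ for every }v\in L^2[0,T]\}.
\]
We denote by $V_B[\I]$ the same infimum taken over Borel strategies. Well-ordering always refers to the usual order of $\R$. A well-ordered subset of $\R$ is countable.

\subsection{Two reductions}

Let $W$ be $V$ or $V_{EK}$, and let $\Lambda$ be a Lipschitz constant for both. Given $0<\eps<1$, choose $N$ with $h=T/N\le\eps^2$, and put $t_i=ih$. For a solution of \eqref{system}, let $x_i$ be $x(t_i)$ rounded down to the lattice $h^2\mathbb{Z}^n$, and let $z_i=(t_i,x_i)$. We define $\zeta_i=(\tau_i,y_i)\in[0,T]\times\R^n$ and $(q_i,p_i)$ by one of two rules:
\begin{align*}
\text{upper rule:}&\quad \zeta_i\text{ maximizes }W(\zeta)-\frac{|\zeta-z_i|^2}{2\eps},& (q_i,p_i)&=\frac{\zeta_i-z_i}{\eps};\\
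\text{lower rule:}&\quad \zeta_i\text{ minimizes }W(\zeta)+\frac{|\zeta-z_i|^2}{2\eps},& (q_i,p_i)&=\frac{z_i-\zeta_i}{\eps}.
\end{align*}
An optimizer is fixed in advance for each of the countably many possible $z_i$. Comparison with $\zeta=z_i$ gives $|(q_i,p_i)|\le2\Lambda$.

Call the index $i$ \emph{interior} if $0<\tau_i<T$. For such $i$, Theorem \ref{known} applies at $\zeta_i$ with $(q,p)=(q_i,p_i)$. The intervals $[t_i,t_{i+1}]$ with $i$ not interior have total length $O(\eps)$. Set
\[
g_i(u,w)=q_i+(f(y_i,u)+\sigma(y_i,u)w)\cdot p_i-\tfrac12|w|^2 .
\]
The following estimate is proved in the Appendix.

\begin{lem}\label{sampling}
For each $M_0$ there is $C$, independent of $\eps$, such that the following holds for every control $u$ and every disturbance with $\|v\|_2\le M_0$. We have $|x(s)-y_i|\le C\eps$ on $[t_i,t_{i+1}]$. For $0\le j\le N$, the number
\[
W(\zeta_j)-\frac12\int_0^{t_j}|v|^2ds-W(0,x)-\sum_{i<j}\int_{t_i}^{t_{i+1}}g_i(u(s),v(s))\,ds
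\]
is at least $-C\eps$ under the upper rule, and at most $C\eps$ under the lower rule.
\end{lem}

The first reduction says that a strategy which beats $V^+$ keeps every disturbance, on average, away from the best reply to the current control.

\begin{prop}\label{regret}
Let $J(\alpha)<V^+$. There are a finite set $B\subset\R^d$, a partition $\{t_i\}$ and constants $\kappa,\eta,M>0$ with the following property. To each $B$-valued disturbance $v$ correspond continuous functions $\rho_i^v:U\times B\to[0,M]$ such that:
\begin{enumerate}
\item $\rho_i^v$ is determined by $v|_{[0,t_i]}$;
\item for each $u_0\in U$ there is $w\in B$ with $\rho_i^v(u,w)\le\kappa$ whenever $|u-u_0|<\eta$;
\item $\displaystyle\sum_i\int_{t_i}^{t_{i+1}}\rho_i^v(\alpha[v](s),v(s))\,ds\ge4\kappa T$.
\end{enumerate}
\end{prop}

\begin{proof}
Put $b=2\Lambda\|\sigma\|_\infty+1$. Consider any $v$ with $|v|\le b$, and let $u=\alpha[v]$. Use the upper rule with $W=V$, and for $|w|\le b$ define
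\[
\rho_i^v(u,w)=\tfrac12|w-\sigma(y_i,u)^Tp_i|^2\le M:=2b^2 .
\]
Then (i) holds, and $g_i(u,w)=q_i+H^u(y_i,p_i)-\rho_i^v(u,w)$.

Let $j<N$ be the first index such that $l(y_j,u(s))\ge V(\zeta_j)$ on a subset of $[t_j,t_{j+1}]$ of positive measure. If there is none, let $j=N-1$. In that case $l(y_j,\cdot)\ge V(T,y_j)\ge V(\zeta_j)-C\eps$. In both cases
\begin{equation}
\esup_{t_j\le s\le t_{j+1}}l(x(s),u(s))\ge V(\zeta_j)-C\eps .
\label{stop}
\end{equation}
For interior $i<j$, Theorem \ref{known} (i) gives $g_i(u(s),v(s))\ge-\rho_i^v(u(s),v(s))$ a.e.\ on $[t_i,t_{i+1}]$. For the other $i$ we have $g_i(u(s),v(s))\ge-C$.

Now replace $v$ by $0$ after time $t_{j+1}$. This does not change $u$ before $t_{j+1}$. By \eqref{stop} and Lemma \ref{sampling},
\begin{align*}
J(\alpha)&\ge V(\zeta_j)-\frac12\int_0^{t_{j+1}}|v|^2ds-C\eps\\
&\ge V^+-\sum_i\int_{t_i}^{t_{i+1}}\rho_i^v(u(s),v(s))\,ds-C'\eps ,
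\end{align*}
where $C'$ does not depend on $v$ or $\eps$. Put $\kappa=(V^+-J(\alpha))/(8T)$ and fix $\eps$ with $C'\eps\le4\kappa T$. This gives (iii).

Let $B$ be a finite $\sqrt{\kappa/2}$-net in the ball $\{|w|\le b\}$. The points $y_i$ lie in a bounded set independent of $v$. By uniform continuity there is $\eta>0$ such that $|u-u_0|<\eta$ implies $|(\sigma(y_i,u)-\sigma(y_i,u_0))^Tp_i|\le\sqrt{\kappa/2}$. This gives (ii).
\end{proof}

The second reduction says that the controller can approach $V^-$ if he can follow the disturbance in $L^1$. Step functions are always understood to be right-continuous, with finitely many steps.

\begin{defi}
An \emph{$\eps$-predictor} assigns to each $v\in L^2[0,T]$ a Borel function $\hat v:[0,T)\to\mathbb{Q}^d$ and a compact set $E(v)\subset[0,T]$ such that
\begin{enumerate}
\item[(P1)] for every $s$, the value $\hat v(s)$ is determined by $v|_{[0,s]}$;
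\item[(P2)] $\int_0^T|\hat v-v|\,ds\le\eps T$;
\item[(P3)] $\hat v$ is a step function near each point of $[0,T]\setminus E(v)$.
\end{enumerate}
The predictor is \emph{Borel} if $(v,s)\mapsto\hat v(s)$ is Borel.
\end{defi}

\begin{prop}\label{synthesis}
There is a constant $C$ such that the following hold for $0<\eps<1$.

\noindent\textup{(a)} Some Borel strategy, whose controls are step functions, satisfies \textup{(S2)} and $J(\alpha)\le V^++C\eps$.

\noindent\textup{(b)} Each $\eps$-predictor yields a strategy which satisfies \textup{(S2)} and $J(\alpha)\le V^-+C\eps$. The control $\alpha[v]$ is a step function near each point outside $E(v)$, so that $S(\alpha[v])\subset E(v)$. The strategy is Borel if the predictor is.
\end{prop}

\begin{proof}
Use the lower rule, with $W=V$ in (a) and $W=V_{EK}$ in (b). The set $A_i=A(y_i,W(\zeta_i))$ is compact, and nonempty by \eqref{floor}. We define $u=\alpha[v]$ successively on the intervals $[t_i,t_{i+1})$, and give $u(T)$ a fixed value.

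In (a), let $u(s)$ be a minimizer of $H^u(y_i,p_i)$ over $A_i$. By Theorem \ref{known} (ii), $g_i(u(s),v(s))\le0$ for interior $i$.

In (b), for $w\in\mathbb{Q}^d$ let $\phi_i(w)$ minimize $g_i(\cdot,w)$ over $A_i$, and put $u(s)=\phi_i(\hat v(s))$. The part of $g_i$ which depends on $u$ is uniformly Lipschitz in $w$. Hence, for interior $i$, Theorem \ref{known} (iii) gives
\[
g_i(u(s),v(s))\le\min_{A_i}g_i(\cdot,v(s))+C|\hat v(s)-v(s)|\le C|\hat v(s)-v(s)| .
\]

In both cases $g_i\le C$ for every $i$. Suppose that $\|v\|_2^2\le4\|l\|_\infty$. For $s\in[t_j,t_{j+1})$ we have $u(s)\in A_j$. Lemma \ref{sampling}, together with (P2) in case (b), then gives
\[
l(x(s),u(s))\le W(\zeta_j)+C\eps\le W(0,x)+\tfrac12\|v\|_2^2+C'\eps .
\]
For all other $v$, the expression in braces in \eqref{cost} is at most $-\|l\|_\infty\le W(0,x)$. This proves the bounds on $J(\alpha)$.

Property (S2) and the regularity of $u$ follow from the construction, using (P1) and (P3) in case (b). All minimizers can be fixed in advance as functions of the countably many pairs $(z_i,w)$. Moreover $x(t_i)$ depends continuously on $(u,v)\in L^1\times L^2$. In case (a), or if the predictor is Borel, induction on $i$ therefore shows that $(v,s)\mapsto u(s)$ is Borel. By Fubini's theorem and the separability of $L^1$, so is $\alpha$.
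\end{proof}

By part (a), every family $\I$ which contains the empty set satisfies
\begin{equation}
V^-\le V[\I]\le V_B[\I]\le V^+ .
\label{order}
\end{equation}

\section{Singularities forced by the disturbance}

Throughout this section $\alpha$ is a strategy with $J(\alpha)<V^+$, and the notation is that of Proposition \ref{regret}. All disturbances are $B$-valued. Write $\rho^v(s)=\rho_i^v(\alpha[v](s),v(s))$ for $t_i\le s<t_{i+1}$, and
\[
R(v;a,b)=\int_a^b\rho^v(s)\,ds,\qquad r_0=\frac{\kappa T}{3M}.
\]
The number $R(v;a,b)$ is determined by $v|_{[0,b]}$.

A \emph{history} is a disturbance defined on an initial interval $[0,s]$. If $s<T$, we call it \emph{tight} when
\begin{equation}
R(v;s,s+r)\ge3\kappa r\quad\text{for every extension $v$ and every }r\in(0,T-s].
\label{tight}
\end{equation}
We prolong histories by moves of two kinds. A history which is not tight has an extension to some $[0,s+r]$, $r>0$, with $R(v;s,s+r)<3\kappa r$. Such an extension is a \emph{free move}. A \emph{paid move} of length $\ell>0$ is an arbitrary extension of a tight history to $[0,\min(s+\ell,T)]$. We start from $s=0$ and allow transfinite sequences of moves, taking unions at limit stages. Each move occupies an interval of positive length, so every such sequence is countable.

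\begin{lem}\label{budget}
Suppose that a history is built by moves, and that the paid moves have total length at most $2r_0$. Then the history ends before $T$. It can be prolonged to a tight history by a possibly empty sequence of free moves.
\end{lem}

\begin{proof}
If the history reached $T$, we would have
\[
R(v;0,T)\le3\kappa T+2Mr_0<4\kappa T,
\]
contrary to Proposition \ref{regret} (iii). Now make free moves for as long as the history is not tight. By the first assertion, time $T$ is never reached. Since there cannot be uncountably many moves, the process stops at a tight history.
\end{proof}

Let $w_1,w_2,\dots$ run periodically through $B$. A \emph{probe} of length $\ell$ at time $s$ is the paid move given by
\[
v=w_j\quad\text{on }\left(s+\frac{\ell}{(j+1)!},\,s+\frac{\ell}{j!}\right],\qquad j=1,2,\dots
\]

\begin{lem}\label{probe}
If $v$ extends a history in which a probe starts at time $s$, then $\omega^+(\alpha[v],s)\ge\eta$.
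\end{lem}

\begin{proof}
Otherwise there is $u_0\in U$ with $|\alpha[v]-u_0|<\eta$ a.e.\ in a right neighborhood of $s$. Let $t_i\le s<t_{i+1}$, and choose $w$ for $u_0$ by Proposition \ref{regret} (ii). Take $j$ large with $w_j=w$, and put $r=\ell/j!$. Then
\[
R(v;s,s+r)\le\kappa r+\frac{Mr}{j+1}<3\kappa r,
\]
which contradicts \eqref{tight}.
\end{proof}

\begin{thm}\label{universal}
Let $J(\alpha)<V^+$. For every nonempty well-ordered compact set $Z\subset[0,r_0]$ there are a disturbance $v$ and a continuous map $\iota:Z\to S_\eta(\alpha[v])$ such that
\begin{equation}
\iota(c')-\iota(c)\ge c'-c\qquad\text{for }c<c'\text{ in }Z.
\label{expand}
\end{equation}
The inverse of $\iota$ extends to a nondecreasing $1$-Lipschitz map $\pi:\R\to\R$.
\end{thm}

\begin{proof}
For $c\in Z$ let $\ell_c$ be the distance from $c$ to the next point of $Z$, and let $\ell_{\max Z}=r_0$. Then $\sum_c\ell_c\le2r_0$. Go through $Z$ in increasing order. At stage $c$, make free moves until the history is tight, and then make a probe of length $\ell_c$. By Lemma \ref{budget}, all stages are completed before time $T$. Extend the resulting history arbitrarily to a disturbance $v$.

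Let $s_c$ be the starting time of the probe at stage $c$. By Lemma \ref{probe}, $s_c\in S_\eta(\alpha[v])$. Since $Z$ is countable,
\[
s_{c'}-s_c\ge\sum_{e\in Z,\ c\le e<c'}\ell_e=c'-c\qquad(c<c').
\]
Put $\iota(c)=s_c$ if $c$ is isolated in $Z$, and $\iota(c)=\sup_{e<c}s_e$ otherwise. Since $S_\eta(\alpha[v])$ is closed, it contains $\iota(Z)$. We have $\iota(c)\le s_c$, and $\iota(c')\ge s_c+c'-c$ for $c<c'$. These inequalities give \eqref{expand} and the left continuity of $\iota$. No point of $Z$ is a limit from the right, so $\iota$ is continuous. To obtain $\pi$, interpolate $\iota^{-1}$ linearly across the gaps of $\iota(Z)$ and extend it by constants.
\end{proof}

The same moves force irregularity of two other kinds.

\begin{thm}\label{twosided}
Let $J(\alpha)<V^+$.

\noindent\textup{(a)} There are $v$ and $s\in(0,T)$ with $\omega^-(\alpha[v],s)\ge\eta$ and $\omega^+(\alpha[v],s)\ge\eta$.

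\noindent\textup{(b)} Let $\mu$ be a positive function with $\mu(\delta)\to0$ as $\delta\downarrow0$. There is $v$ such that $u=\alpha[v]$ satisfies
\[
\limsup_{\delta\downarrow0}\frac1{\mu(\delta)}\int_\delta^T|u(r)-u(r-\delta)|\,dr=\infty .
\]
\end{thm}

\begin{proof}
We begin with (a). A \emph{round} with allowance $a$ consists of probes of lengths $a/2,a/4,\dots$, each preceded by the free moves needed to reach a tight history. Start with a round of allowance $r_0$.

Let $s$ be the end of a round, or the time reached at a limit stage of the sequence of rounds. By Lemma \ref{probe} and \eqref{leftlimit}, $\omega^-(\alpha[v],s)\ge\eta$ for every extension $v$. If the history at $s$ is tight, stop. Otherwise make one free move, say of length $r$, and begin a new round with allowance $r_0r/T$.

The free moves occupy disjoint intervals, so the allowances add up to at most $2r_0$. By Lemma \ref{budget}, time $T$ is never reached. There cannot be uncountably many rounds, so the process stops. One more probe at the stopping time proves (a).

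For (b) we make a sequence of paid moves, each preceded by the free moves needed to reach a tight history. Suppose that the $j$th one starts at $s\in[t_i,t_{i+1})$. Choose its length $\ell\le2^{-j}r_0$ so that $s+\ell\le t_{i+1}$. For $u_0\in U$ let $w(u_0)$ be the first element of $B$ with the property in Proposition \ref{regret} (ii). This is a Borel function, because each $w$ has that property for a closed set of $u_0$.

Choose $\delta=\ell/k$, with $k$ an integer so large that $M\delta\le\kappa\ell$ and $\mu(\delta)\le\ell/j$. Let $v$ be constant on $(s,s+\delta]$, and put
\[
v(r)=w(u(r-\delta)),\qquad s+\delta<r\le s+\ell .
\]
Since $\alpha$ is nonanticipating, this defines $v$ and $u=\alpha[v]$ on successive intervals of length $\delta$. By \eqref{tight},
\[
3\kappa\ell\le M\delta+\kappa\ell+\frac M\eta\int_{s+\delta}^{s+\ell}|u(r)-u(r-\delta)|\,dr .
\]
The integral is thus at least $\kappa\eta\ell/M\ge j\kappa\eta\,\mu(\delta)/M$. By Lemma \ref{budget} all these moves can be made, and (b) follows.
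\end{proof}

\begin{cor}
The infimum of $J$ equals $V^+$ over each of the following classes:
\begin{enumerate}
\item strategies whose controls have, at each time in $(0,T)$, at least one essential one-sided limit;
\item strategies whose controls lie in the union of the Sobolev spaces $W^{\lambda,1}(0,T)$, $0<\lambda<1$.
\end{enumerate}
\end{cor}

\begin{proof}
Both classes contain the strategies of Proposition \ref{synthesis} (a). For the lower bound apply Theorem \ref{twosided}. In (ii) the integral in part (b) is $O(\delta^\lambda)$ for some $\lambda>0$, and we take $\mu(\delta)=1/\log(1/\delta)$ for small $\delta$.
\end{proof}

\section{Dichotomy theorem}

Call a nonempty family $\I$ of subsets of $\R$ \emph{Lipschitz hereditary} if it contains every subset of $\pi(E)$ whenever $E\in\I$ and $\pi:\R\to\R$ is nondecreasing and Lipschitz. Bounds on cardinality, order type, and Hausdorff, packing or box dimension define such families.

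\begin{thm}\label{dichotomy}
Assume \textup{(A1)--(A3)}, and let $\I$ be Lipschitz hereditary. Then
\[
V[\I]=
\begin{cases}
V^-&\text{if $\I$ contains every well-ordered compact subset of $\R$,}\\
V^+&\text{otherwise.}
\end{cases}
\]
\end{thm}

We need a predictor whose exceptional sets are well-ordered. It guesses the immediate future of $v$, in the spirit of \cite{HT08}, and then approximates the guess.

\begin{lem}\label{choice}
For each $\eps>0$ there is an $\eps$-predictor such that every $E(v)$ is well-ordered.
\end{lem}

\begin{proof}
For $s<T$, call two disturbances equivalent at $s$ if they agree a.e.\ on $(s,s+r)$ for some $r>0$. Choose a representative of each equivalence class. For each $s$ and each representative $w$, choose also $w^\#:(s,T]\to\mathbb{Q}^d$, a step function on each $[s+r,T]$, such that
\begin{equation}
\int_s^{s+r}|w^\#-w|\le\eps r,\qquad 0<r\le T-s .
\label{relative}
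\end{equation}
To find $w^\#$, put $\ell=T-s$. For $j\ge0$, approximate $w$ on $[s+2^{-j-1}\ell,s+2^{-j}\ell)$ by a rational step function with $L^1$ error at most $\eps2^{-j-2}\ell$. Summing these errors gives \eqref{relative}.

Given $v$, define times $s_\xi$ by transfinite recursion, starting from $s_0=0$. If $s_\xi<T$, let $w_\xi$ be the representative of the class of $v$ at $s_\xi$, and put
\[
s_{\xi+1}=\max\{s\le T\,;\,v=w_\xi\text{ a.e.\ on }[s_\xi,s]\}>s_\xi .
\]
At limit ordinals take the supremum. The recursion reaches $T$ at a countable ordinal, and the set $E(v)$ of all $s_\xi$ is compact and well-ordered. Let $\hat v=w_\xi^\#$ on $(s_\xi,s_{\xi+1}]$, and let $\hat v=0$ at the remaining countably many times. Then (P3) holds, and (P2) follows by summing \eqref{relative} over $\xi$.

Suppose that $v=\tilde v$ a.e.\ on $[0,\tau]$. By induction on $\xi$, the two recursions give the same value of $\min(s_\xi,\tau)$, and the same $w_\xi$ whenever $s_\xi<\tau$. Hence the condition $s_\xi<\tau\le s_{\xi+1}$ holds for both or for neither. The two predictions therefore agree at $\tau$, which is (P1).
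\end{proof}

\begin{proof}[Proof of Theorem \ref{dichotomy}]
If $\I$ contains all well-ordered compact sets, Lemma \ref{choice} and Proposition \ref{synthesis} (b) give $V[\I]\le V^-+C\eps$ for every small $\eps$. Hence $V[\I]=V^-$.

Suppose next that $V[\I]<V^+$. Choose $\alpha$ with $J(\alpha)<V^+$ whose singular sets all belong to $\I$. By Theorem \ref{universal}, each well-ordered compact $Z\subset[0,r_0]$ is contained in a set $\pi(S(\alpha[v]))$, so $Z\in\I$. Applying increasing affine maps, we see that $\I$ contains all well-ordered compact sets. In view of \eqref{order}, this proves the second alternative.
\end{proof}

\begin{rem}\label{remarkS2}
(i) The family of countable sets gives $V^-$. The well-ordered sets of order type at most a fixed countable ordinal give $V^+$, however large that ordinal is. The bounded sets of upper box dimension less than one also give $V^+$, since $\{0\}\cup\{-1/\log k\,;\,k\ge2\}$ is well-ordered, compact and of box dimension one.

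\noindent(ii) Condition (S2) has no effect on any value computed in this paper. The lower bounds do not assume it, and all the strategies we construct satisfy it. In particular (S1) alone already gives the value $V$ of \cite{FKS}.
\end{rem}

\section{Borel strategies}

\subsection{Hausdorff measures}

A \emph{gauge} is a nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0+)=0$. A set is \emph{$\psi$-null} if it can be covered by intervals $I_k$ with $\sup_k|I_k|$ and $\sum_k\psi(|I_k|)$ arbitrarily small.

\begin{thm}\label{hausdorff}
Assume \textup{(A1)--(A3)}. Let $\psi$ be any gauge, and let $\I$ be the family of $\psi$-null sets. Then $V_B[\I]=V^-$. In particular, $V^-$ is approached by Borel strategies whose singular sets all have Hausdorff dimension zero.
\end{thm}

\begin{proof}
By Proposition \ref{synthesis} (b), it suffices to construct a Borel $\eps$-predictor such that every $E(v)$ is $\psi$-null. For the last assertion take $\psi(r)=1/\log(1/r)$ near $0$.

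For $j\ge1$ divide $[0,T)$ into $j$ equal half-open intervals. On each of them let $v_j$ be the mean of $v$ over the preceding interval, rounded down to $j^{-1}\mathbb{Z}^d$. On the first interval let $v_j=0$. Then $v_j$ is a step function, $v_j(s)$ is determined by $v|_{[0,s]}$, and $v_j\to v$ in $L^1$. The speed of convergence depends on $v$, so the index $j$ has to be guessed.

Choose partitions $\mathcal P_1,\mathcal P_2,\dots$ of $[0,T)$, each refining the preceding one, such that $\mathcal P_k$ consists of half-open intervals of a common length $\delta_k$ with
\[
\delta_k+\psi(\delta_k)\le2^{-k}.
\]
We call the members of $\mathcal P_k$ the \emph{cells of level $k$}. For such a cell $I$, let $\nu(I)$ be the least positive integer for which
\[
\int_I|v_j-v|\,ds<\eps2^{-k}|I|\qquad\text{for all }j\ge\nu(I).
\]
It is determined by $v|_{[0,\sup I]}$. Our guess for $\nu(I)$ is taken from the earlier cells of the \emph{next} level:
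\begin{equation}
\gamma(I)=\max\{\nu(I')\,;\,I'\in\mathcal P_{k+1},\ \sup I'\le\inf I\},
\label{guess}
\end{equation}
with $\gamma(I)=1$ if there is no such $I'$. The guess is determined by $v|_{[0,\inf I]}$. Say that $I$ is \emph{active} at a time $s\in I$ if
\[
\int_{\inf I}^s|v_{\gamma(I)}-v|\,dr<\eps2^{-k}|I| .
\]
These times form a half-open initial segment of $I$. Put $\hat v(s)=v_{\gamma(I)}(s)$, where $I$ is the cell of lowest level which is active at $s$. If no cell is active at $s$, put $\hat v(s)=0$. This rule is Borel and satisfies (P1).

Call $I$ \emph{bad} if $\nu(I)>\gamma(I)$, and \emph{good} otherwise. A good cell is active throughout. Only it and the finitely many cells of lower level containing it are used there, so $\hat v$ is a step function on each good cell. Let $D_k$ be the set of times whose cells of levels $1,\dots,k$ are all bad, and put
\[
E(v)=\bigcap_k\overline{D_k}.
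\]
Near a point outside $\overline{D_k}$, the interval $[0,T)$ is covered by finitely many good cells. Thus (P3) holds.

We now cover $E(v)$. Fix $k_0$. If there is no bad cell of level $k_0$, then $E(v)$ is empty. Otherwise let $I_{k_0}$ be the rightmost one. Given $I_k$, let $I_{k+1}$ be the rightmost bad cell of level $k+1$ which lies to the left of $I_k$, if there is one. By \eqref{guess},
\[
\nu(I_k)>\gamma(I_k)\ge\nu(I_{k+1}).
\]
These are positive integers, so the sequence ends with some cell $I_{k_1}$.

Let $s\in D_{k_1+1}$. Then $s$ lies in $I_{k_0}$ or to its left. If $s$ lies to the left of $I_k$, then its cell of level $k+1$ is bad and lies to the left of $I_k$. Hence $k<k_1$, and $s$ lies in $I_{k+1}$ or to its left. It follows that $s$ belongs to one of the $I_k$. Therefore
\[
E(v)\subset\overline{I_{k_0}}\cup\dots\cup\overline{I_{k_1}},\qquad
\sum_{k=k_0}^{k_1}\bigl(|I_k|+\psi(|I_k|)\bigr)\le2^{1-k_0}.
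\]
Since $k_0$ is arbitrary, $E(v)$ is $\psi$-null and has Lebesgue measure zero.

In particular, some cell is active at almost every time. A cell $I$ of level $k$ contributes at most $\eps2^{-k}|I|$ to $\int|\hat v-v|$. Summing over all cells gives (P2).
\end{proof}

\subsection{Covering numbers and packing dimension}

The covers in the last proof use intervals of very different lengths. We show that this cannot be avoided.

Let $a=(a_k)$ be any sequence of positive numbers tending to $0$. Call $E\subset\R$ \emph{$a$-thin} if, for infinitely many $k$, it can be covered by at most $a_k2^k$ closed intervals of length $2^{-k}$. This property passes to subsets, closures and $1$-Lipschitz images. Every compact set of Lebesgue measure zero is $a$-thin for some $a$.

\begin{thm}\label{packing}
Assume \textup{(A1)--(A3)}. Let $a_k\to0$, and let $\I$ be the family of countable unions of $a$-thin sets. Then $V_B[\I]=V^+$. In particular, if $\alpha$ is Borel and $J(\alpha)<V^+$, then some singular set $S(\alpha[v])$ has packing dimension one.
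\end{thm}

We fix $a$ and say ``thin'' for ``$a$-thin.'' For compact $K\subset\R$, let $K'$ be obtained by removing from $K$ every open interval $I$ with rational endpoints such that $K\cap I$ is thin. Define $K^{(0)}=K$ and $K^{(\xi+1)}=(K^{(\xi)})'$, and take intersections at limit ordinals. These sets are compact and increase with $K$.

\begin{lem}\label{rank}
For each countable ordinal $\xi$ and all $p<q$, there is a well-ordered compact set $Z\subset(p,q]$ with $q\in Z^{(\xi)}$.
\end{lem}

\begin{proof}
We first find an increasing sequence $Y$ tending to $0$, no tail of which is thin. Choose strictly increasing integers $k_j>j$ with $a_k<2^{-j-2}$ for $k\ge k_j$. For $j\ge1$, put into $Y$ all multiples of $2^{-k_{j+1}}$ in $[-2^{-j},-2^{-j-1})$. There are $2^{k_{j+1}-j-1}$ of them. If $k_j\le k\le k_{j+1}$, a closed interval of length $2^{-k}$ contains at most $2^{k_{j+1}-k+1}$ of these points. So at least $2^{k-j-2}>a_k2^k$ such intervals are needed to cover them. This proves the claim about tails.

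Now use induction on $\xi$. For $\xi=0$ take $Z=\{q\}$. Otherwise choose nondecreasing ordinals $\xi_i<\xi$ with $\sup_i(\xi_i+1)=\xi$. Let $c_0<c_1<\cdots$ be a tail of $q+Y$ contained in $(p,q)$. For $i\ge1$ choose a well-ordered compact set $Z_i\subset(c_{i-1},c_i]$ with $c_i\in Z_i^{(\xi_i)}$. The set $Z=\{q\}\cup\bigcup_iZ_i$ is compact and well-ordered. For each $\theta<\xi$, the set $Z^{(\theta)}$ contains a tail of $(c_i)$, and hence $q\in Z^{(\theta+1)}$. Thus $q\in Z^{(\xi)}$.
\end{proof}

Let $\mathbf K$ be the space of compact subsets of $[0,T]$, with the Hausdorff metric and with $\emptyset$ as an isolated point. We use two facts from \cite{Ke95}.
\begin{enumerate}
\item[(K1)] A map $y\mapsto K_y$ from a Polish space into $\mathbf K$ is Borel if the set $\{(y,s)\,;\,s\in K_y\}$ is Borel (Theorem 28.8).
\item[(K2)] Let $D:\mathbf K\to\mathbf K$ be Borel and monotone, with $D(K)\subset K$. Let $\mathbf A\subset\mathbf K$ be analytic. If the transfinite iterates $D^\xi(K)$ are eventually empty for each $K\in\mathbf A$, then there is one countable ordinal $\xi$ with $D^\xi(K)=\emptyset$ for all $K\in\mathbf A$ (Theorems 34.10 and 35.23).
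\end{enumerate}

\begin{proof}[Proof of Theorem \ref{packing}]
Suppose that $\alpha$ is Borel, $J(\alpha)<V^+$, and $S(\alpha[v])\in\I$ for all $v$. Take $\eta$ and $r_0$ from Section 3, and put $K_v=S_\eta(\alpha[v])$. We check the hypotheses of (K2).

For a fixed interval $I$, the function $\osc(\cdot,I)$ is lower semi-continuous on $L^1$. Moreover
\[
\omega^+(u,s)=\inf_{q>s}\ \sup_{s<p<q}\osc(u,(p,q)),\qquad p,q\text{ rational},
\]
and there is a similar formula for $\omega^-$. By (K1), $v\mapsto K_v$ is Borel. Its range $\mathbf A$ is therefore analytic.

For an open interval $I$, the set of $K$ such that $K\cap I$ can be covered by a given number of closed intervals of a given length is closed in $\mathbf K$. Hence $\{K\,;\,K\cap I\text{ is thin}\}$ is Borel. By (K1), the map $K\mapsto K'$ is Borel.

Let $F$ be a nonempty closed subset of some $K_v$. It is covered by countably many closed thin sets. By Baire's theorem, $F\cap I$ is nonempty and thin for some rational interval $I$, so $F'\ne F$. It follows that $K_v^{(\xi)}$ is eventually empty.

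By (K2) there is a countable ordinal $\xi$ such that
\begin{equation}
K_v^{(\xi)}=\emptyset\qquad\text{for every }v.
\label{bounded}
\end{equation}
By Lemma \ref{rank}, choose a well-ordered compact set $Z\subset(0,r_0]$ with $Z^{(\xi)}\ne\emptyset$. Let $v$, $\iota$, $\pi$ be given by Theorem \ref{universal}. We claim that
\[
\iota(Z^{(\theta)})\subset K_v^{(\theta)}\qquad\text{for every }\theta .
\]
Only the successor step of the induction needs an argument. Let $c\in Z^{(\theta+1)}$, and let $I$ be an open interval containing $\iota(c)$. By continuity and the induction hypothesis, there is a rational open interval $I_1\ni c$ with $\iota(Z^{(\theta)}\cap I_1)\subset K_v^{(\theta)}\cap I$. So $\pi(K_v^{(\theta)}\cap I)$ contains $Z^{(\theta)}\cap I_1$, which is not thin. Then $K_v^{(\theta)}\cap I$ is not thin either, and $\iota(c)\in K_v^{(\theta+1)}$.

For $\theta=\xi$ the claim contradicts \eqref{bounded}. Together with \eqref{order}, this gives $V_B[\I]=V^+$.

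Finally, a set of packing dimension less than one is a countable union of sets of upper box dimension less than one \cite[Chapter 3]{Fa03}. Such sets are thin for $a_k=1/k$. This proves the last assertion.
\end{proof}

\begin{cor}\label{countable}
If $\I$ is the family of countable sets, or of sets of packing dimension less than one, then $V[\I]=V^-$ and $V_B[\I]=V^+$.
\end{cor}

\begin{proof}
Apply Theorems \ref{dichotomy} and \ref{packing}, and \eqref{order}.
\end{proof}

\begin{rem}
For Borel strategies we have treated all Hausdorff gauges and all sequences $a$, but not all Lipschitz hereditary families. We do not know whether $V_B[\I]$ is always one of $V^-$ and $V^+$ for such a family.
\end{rem}

\section{An example and other differential games}

\begin{ex}\label{example}
Let $n=d=1$, $U=\{-1,1\}$, $f=0$, $\sigma(x,u)=u$ and $l(x,u)=\tanh x$. Take the initial state $0$. If $u(s)$ has the sign opposite to $v(s)$, the state never becomes positive. With \eqref{floor}, this gives $V^-=0$.

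On the other hand, neither $l$ nor $H^u(y,p)=p^2/2$ depends on $u$. So $V$ satisfies the same equation as it would for $U=\{1\}$. By the uniqueness in \cite[Theorem 4.9]{FKS},
\[
V^+=\sup_{y\ge0}\left\{\tanh y-\frac{y^2}{2T}\right\}>0 .
\]
Thus strategies with countable singular sets can bring the cost arbitrarily close to $0$, but no Borel strategy of this kind has cost below $V^+$. Borel strategies can bring the cost arbitrarily close to $0$ with singular sets of Hausdorff dimension zero.
\end{ex}

Sections 3--5 use the control problem only through Propositions \ref{regret} and \ref{synthesis}. Consider now the game with dynamics $dx/ds=F(x,u,v)$ and payoff
\[
\int_0^TL(x(s),u(s),v(s))\,ds+\Phi(x(T)).
\]
The minimizing control takes values in $U$ and the maximizing control in $B_0\subset\R^d$. Assume:
\begin{enumerate}
\item[(A4)] $U$ and $B_0$ are compact, and $F$, $L$, $\Phi$ are bounded and Lipschitz.
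\end{enumerate}
By \cite{ES84}, the upper and lower Elliott-Kalton values are bounded Lipschitz viscosity solutions, with terminal data $\Phi$, of
\[
W_t+\min_u\max_w\{F\cdot\nabla W+L\}=0,\qquad
W_t+\max_w\min_u\{F\cdot\nabla W+L\}=0,
\]
respectively. Let $V^+$ and $V^-$ now denote these values at $(0,x)$. Let $J(\alpha)$ be the supremum of the payoff over $B_0$-valued $v$, with $u=\alpha[v]$.

\begin{thm}
Under \textup{(A4)}, the theorems and corollaries of Sections 3--5 hold for this game.
\end{thm}

\begin{proof}
Put $g_i(u,w)=q_i+F(y_i,u,w)\cdot p_i+L(y_i,u,w)$. The proof of Lemma \ref{sampling} applies with $\int_0^{t_j}L\,ds$ in place of $-\frac12\int_0^{t_j}|v|^2ds$. Take $j=N$, and note that $|W(\zeta_N)-\Phi(x(T))|\le C\eps$. We find that the payoff minus
\[
W(0,x)+\sum_i\int_{t_i}^{t_{i+1}}g_i(u(s),v(s))\,ds
\]
is at least $-C\eps$ under the upper rule, and at most $C\eps$ under the lower rule.

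For Proposition \ref{regret}, apply the upper rule to the upper value, and put
\[
\rho_i^v(u,w)=\max_{w'\in B_0}g_i(u,w')-g_i(u,w).
\]
For interior $i$ the viscosity inequality gives $g_i\ge-\rho_i^v$, and (iii) follows as before. The functions $\rho_i^v$ are uniformly bounded and uniformly Lipschitz, and $\min_{w\in B_0}\rho_i^v(u,w)=0$. Hence (ii) holds for a fine finite net $B\subset B_0$ and small $\eta$.

For Proposition \ref{synthesis}, use the lower rule with $A_i=U$. In (a), minimize $\max_wg_i(\cdot,w)$. In (b), let $\phi_i(w)$ minimize $g_i(\cdot,w^*)$, where $w^*$ is a fixed point of $B_0$ nearest to $w\in\mathbb{Q}^d$. Since $|\hat v(s)^*-v(s)|\le2|\hat v(s)-v(s)|$, the earlier bounds on $g_i(u(s),v(s))$ remain valid. This proves both propositions, and the theorem follows.
\end{proof}

\appendix
\section{Proof of Lemma \ref{sampling}}

Put $m_i=\int_{t_i}^{t_{i+1}}(1+|v|)\,ds$. By the Cauchy-Schwarz inequality,
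\[
\sum_im_i\le C,\qquad\sum_im_i^2\le Ch\le C\eps^2 .
\]
Since $f$ and $\sigma$ are bounded and $h^2\le m_i$, we have $|z_{i+1}-z_i|\le Cm_i$, and $|x(s)-x_i|\le Cm_i\le C\eps$ on $[t_i,t_{i+1}]$. Also $|x_i-y_i|\le2\Lambda\eps$. This gives the first assertion. By \eqref{system} and the Lipschitz continuity of $f$ and $\sigma$ in $x$,
\begin{multline}
\Bigl|(q_i,p_i)\cdot(z_{i+1}-z_i)-\frac12\int_{t_i}^{t_{i+1}}|v|^2ds
-\int_{t_i}^{t_{i+1}}g_i(u(s),v(s))\,ds\Bigr|\\
\le C(\eps m_i+h^2).
\label{onestep}
\end{multline}

Under the upper rule let $W_i=W(\zeta_i)-|\zeta_i-z_i|^2/(2\eps)$. Using $\zeta_i$ as a competitor in the maximization which defines $\zeta_{i+1}$, we obtain
\[
W_{i+1}\ge W_i+(q_i,p_i)\cdot(z_{i+1}-z_i)-\frac{|z_{i+1}-z_i|^2}{2\eps}.
\]
Sum over $i<j$ and use \eqref{onestep}. The errors add up to at most $C\eps$. Since $|W_j-W(\zeta_j)|\le2\Lambda^2\eps$ and $|W_0-W(0,x)|\le C\eps$, the lower bound follows.

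Under the lower rule let $W_i=W(\zeta_i)+|\zeta_i-z_i|^2/(2\eps)$. The same comparison gives
\[
W_{i+1}\le W_i+(q_i,p_i)\cdot(z_{i+1}-z_i)+\frac{|z_{i+1}-z_i|^2}{2\eps},
\]
and summation gives the upper bound. \qed

\end{document}
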